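# On the Parameterized Complexity of Consensus Clustering with Few Ambiguous Elements

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Consensus Clustering, one seeks a partition with minimum total Mirkin distance to $n$ given partitions. Call a pair of elements *$\theta$-dirty* if at least $\theta n$ input partitions put it together and at least $\theta n$ separate it. One ambiguous element can create arbitrarily many dirty pairs, and then the average Mirkin distance is large too. We therefore study the parameter $h_\theta$, the smallest number of *elements* that cover all $\theta$-dirty pairs, and determine the complexity for every $\theta$. For $\theta<1/4$, there is a polynomial kernel. For $\theta=1/4$, the problem is solvable in $16^{h_\theta}\cdot\mathrm{poly}$ time but has no polynomial kernel unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$. For $1/4<\theta\le 1/3$, it is W[1]-hard and in XP. For $\theta>1/3$, it is NP-hard even if $h_\theta=0$. If the input partitions have at most $d\ge4$ clusters, then the critical value $1/4$ moves to exactly $d/(4d-4)$. We also obtain a single-exponential algorithm and a linear partial kernel for the average transfer distance between the input partitions.

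*Keywords:* median partition, dirty pairs, fixed-parameter tractability, kernelization, complexity threshold

## 1. Introduction

The Consensus Clustering problem models the task of combining several clusterings of one data set. A clustering is a partition of a base set $S$ into *clusters*. Two elements are *co-clustered* if they share a cluster and *anti-clustered* otherwise. The *Mirkin distance* $\operatorname{dist}(C,C')$ counts the pairs that are co-clustered in exactly one of the partitions $C$ and $C'$.

> Consensus Clustering
> **Input:** Partitions $\mathcal C=(C_1,\dots,C_n)$ of an $m$-element set $S$, and an integer $t$.
> **Question:** Does some partition $C$ of $S$ satisfy $\sum_i\operatorname{dist}(C,C_i)\le t$?

The problem is NP-hard [18, 19], even for $n=3$ [5]. Betzler et al. [2] call a pair *dirty* if it is co-clustered in at least a third and anti-clustered in at least a third of the input partitions. Their data reduction yields fixed-parameter tractability for the number of dirty pairs. It also yields a "partial kernel" whose number of elements is linear in the average Mirkin distance (see also [16]). Dörnfelder et al. [7] branch on dirty pairs and triples to obtain running time $O(4.24^k k^3+nm^2)$, where $k:=t/n$. They further prove NP-hardness for input partitions with at most two clusters.

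These parameters count pairs, so they can be large when the input partitions nearly agree. Suppose that all inputs agree on two clusters of size $s$ and are evenly divided about which of them contains one further element. Then there are $2s$ dirty pairs and every solution has average distance at least $s$, although only one element is in doubt. This suggests the following question: *is Consensus Clustering tractable if deleting a few elements leaves no dirty pair?*

The answer depends on the constant in the definition of a dirty pair. For a fixed rational $\theta\in(0,1/2]$, call a pair *$\theta$-dirty* if it is co-clustered in at least $\theta n$ and anti-clustered in at least $\theta n$ input partitions. A *$\theta$-cover* is a set of elements that meets every $\theta$-dirty pair, and $h_\theta$ is the minimum size of a $\theta$-cover. The value $h_\theta$ is nonincreasing in $\theta$, and it equals one in the example. Yes-instances have $h_\theta\le k/\theta$, since each $\theta$-dirty pair costs at least $\theta n$.

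For $\theta>1/3$, instances with $n=3$ have no $\theta$-dirty pairs, so the problem is NP-hard for $h_\theta=0$ [5]. We classify all remaining thresholds, and we do so for every fixed bound $d\in\{2,3,\dots\}\cup\{\infty\}$ on the number of clusters per input partition. The solution may always have any number of clusters. Define the *critical threshold*
$$\theta_d:=\frac14+\frac1{4(d-1)},\qquad \theta_\infty:=\frac14 .$$

| Threshold $\theta\le 1/3$ | Complexity for the parameter $h_\theta$ | Theorems |
|---|---|---|
| $\theta<\theta_d$ | time $2^{O(h_\theta)}\operatorname{poly}(n,m)$; partial kernel with $O(h_\theta)$ elements; polynomial kernel | 1, 3 |
| $\theta=\theta_d$ | time $2^{O(h_\theta)}\operatorname{poly}(n,m)$; no polynomial kernel unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$ | 1, 5 |
| $\theta>\theta_d$ | W[1]-hard; time $m^{O(h_\theta)}\operatorname{poly}(n,m)$ | 2, 4 |

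For the usual dirty pairs ($\theta=1/3$), the problem thus has a polynomial kernel for $d\le3$, is fixed-parameter tractable but presumably has no polynomial kernel for $d=4$, and is W[1]-hard for $d\ge5$.

Our algorithm does not improve the base $4.24$ for the parameter $k$. It extends single-exponential solvability to parameters that can be arbitrarily smaller, including the average number of elements that must be moved to turn one input partition into another (Corollary 1).

Several earlier results are related in spirit. For Kemeny rank aggregation, Betzler et al. [1] varied the majority in the definition of dirty pairs and found $3/4$ to be tight for a data reduction rule. For Correlation Clustering, Bodlaender et al. [4] combined the vertex cover number of the undecided pairs with the solution cost. Garvardt and Komusiewicz [12] replaced this number by local measures, again combined with the cost. In our setting the cost is unbounded. The closest result is that of Komusiewicz and Uhlmann [17], who showed that unweighted Cluster Editing is fixed-parameter tractable for the cluster vertex deletion number. A $1/3$-cover is a cluster vertex deletion set of the majority graph, so Theorem 4 shows that their result is unlikely to extend to the weights arising from Consensus Clustering.

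*Preliminaries.* See [8] for parameterized complexity. Let $\operatorname{co}(x,y)$ and $\operatorname{anti}(x,y)$ count the input partitions that co-cluster and anti-cluster $x$ and $y$. The *margin* of the pair is $\operatorname{co}(x,y)-\operatorname{anti}(x,y)$. The *score* of a partition is the sum of the margins of its co-clustered pairs. Since
$$\sum_i\operatorname{dist}(C,C_i)=\sum_{\{x,y\}}\operatorname{co}(x,y)-\operatorname{score}(C),$$
we may specify a *target score* instead of $t$. A partition of maximum score is *optimal*.

The *weight* $w(x,y):=\operatorname{co}(x,y)/n-1/2$ is the margin divided by $2n$. For disjoint sets $P$ and $Q$, let $w(P,Q):=\sum_{x\in P,y\in Q}w(x,y)$. Let $K\ne K'$ be clusters of an optimal partition and $P\subseteq K$. Neither splitting off $P$ nor moving it to $K'$ increases the score, so

- (O1) $w(P,K\setminus P)\ge0$, and
- (O2) $w(P,K\setminus P)\ge w(P,K')$.

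From now on, $\theta\le1/3$ and $\gamma:=1/2-\theta$. Given a $\theta$-cover $U$, we call its elements *outliers*. On $S\setminus U$, the relation $\operatorname{co}(x,y)>(1-\theta)n$ is transitive (cf. [2]): if it holds for $x,y$ and for $y,z$, then $\operatorname{co}(x,z)>(1-2\theta)n\ge\theta n$, and $\{x,z\}$ is not $\theta$-dirty. We call its equivalence classes *blocks*. They have the following properties.

- (B1) $w(x,y)>\gamma$ if $x$ and $y$ are in the same block.
- (B2) $w(x,y)<-\gamma$ if $x$ and $y$ are in different blocks.
- (B3) $|w(x,z)-w(y,z)|\le\operatorname{anti}(x,y)/n<\theta$ if $x$ and $y$ are in the same block and $z$ is any other element.

## 2. A Fixed-Parameter Algorithm up to the Critical Threshold

In this section, we solve the problem in single-exponential time for $\theta\le\theta_d$. The difficulty is that outliers can tear a block apart or pull several blocks together, and neither the number nor the sizes of the blocks are bounded by the parameter. We show that each outlier has only a constant total attraction to distribute among the blocks. This bounds both the number of blocks that may be affected and the total size of those that are.

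We may assume that $d\ge4$ and $\theta=\theta_d$, because $\theta_4=1/3$ and $h_\theta$ is nonincreasing in $\theta$. Let $\beta:=1/4$ if $d=\infty$ and $\beta:=3/2$ otherwise, and let $\rho:=\beta/\gamma$. Note that $\beta\ge\max\{\theta,\gamma\}$.

*Description of the algorithm.* In the first phase, we compute a minimum $\theta$-cover $U$ and its blocks. Let $h:=|U|$. A block is *heavy* if it contains an element $x$ with
$$\sum_{u\in U}\max\{0,w(u,x)\}>\gamma/2 .$$

For $U\subseteq Y\subseteq S$, call a partition *$Y$-conforming* if two elements of $S\setminus Y$ are co-clustered exactly when they are in the same block. In the second phase, we consider every union $X$ of heavy blocks with $|X|\le\rho h$, including $X=\emptyset$, and compute a best $(U\cup X)$-conforming partition. We output the best partition found.

*Correctness of the algorithm.* Fix an optimal partition $C$. The first two lemmas hold for every $d$, every $\theta\le1/3$, and every $\theta$-cover. The first is an approximate version of the exchange argument for critical cliques in Cluster Editing [13].

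**Lemma 1.** *If $K_1,\dots,K_r$, $r\ge2$, are distinct clusters of $C$ that meet a block $B$, then $\gamma\sum_i|K_i\cap B|<\theta\sum_i|K_i\setminus B|$.*

*Proof.* It suffices to consider $r=2$, since the general case follows by summing over all pairs of clusters. Let $P_i:=K_i\cap B$ and $O_i:=K_i\setminus B$. By (O2),
$$w(P_1,P_2)\le w(P_1,O_1)-w(P_1,O_2),\qquad w(P_1,P_2)\le w(P_2,O_2)-w(P_2,O_1).$$
Divide these inequalities by $|P_1|$ and $|P_2|$, respectively, and add them. By (B1), the left side exceeds $\gamma(|P_1|+|P_2|)$. On the right side, each $z\in O_1\cup O_2$ contributes the difference between its average weights to $P_1$ and to $P_2$, up to sign. By (B3), this is at most $\theta$. □

The critical threshold comes from the next lemma, which uses the second-moment count behind the Johnson bound [15]. We read $1/(d-1)$ as $0$ for $d=\infty$.

**Lemma 2.** *Let $u$ be an outlier, let $x_1,\dots,x_\ell$ lie in pairwise different blocks, and let $\Delta:=\sum_i w(u,x_i)$. Then:*

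*(a) $(\theta_d-\theta)\,\ell+\bigl(1-\frac1{d-1}\bigr)\Delta<1$.*

*(b) If $\theta=1/4$ and $\ell\ge2$, then $\Delta<1/4$.*

*Proof.* Choose an input partition uniformly at random. Let $Z$ be the number of elements $x_i$ in the cluster of $u$, so that $\mathbb E[Z]=\ell/2+\Delta$. Let $Q$ be the number of ordered pairs $(i,j)$, including those with $i=j$, such that $x_i$ and $x_j$ share a cluster. By (B2),
$$\mathbb E[Q]\le\ell+\theta\ell(\ell-1),\tag{1}$$
and the inequality is strict for $\ell\ge2$.

(a) The other $\ell-Z$ elements lie in at most $d-1$ clusters. By the Cauchy–Schwarz inequality and by expanding around $Z=\ell/2$,
$$Q\ \ge\ Z^2+\frac{(\ell-Z)^2}{d-1}\ \ge\ \theta_d\ell^2+\Bigl(1-\frac1{d-1}\Bigr)\ell\,\Bigl(Z-\frac\ell2\Bigr).$$
Take expectations, apply (1), and divide by $\ell$.

(b) We have $Z(Z-1)\le Q-\ell$, so (1) gives $\mathbb E[Z(Z-1)]<\ell(\ell-1)/4$. Let $j:=\lfloor\ell/2\rfloor$. Since $Z$ is an integer, $(Z-j)(Z-j-1)\ge0$, that is, $Z(Z-1)\ge2jZ-j(j+1)$. Hence
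$$\mathbb E[Z]<\frac{j+1}2+\frac{\ell(\ell-1)}{8j}=\frac\ell2+\frac14,$$
where the equality holds both for $\ell=2j$ and for $\ell=2j+1$. □

We return to the case $d\ge4$ and $\theta=\theta_d$. By Lemma 2, every outlier $u$ and all elements $x_1,\dots,x_\ell$ from $\ell\ge2$ different blocks satisfy
$$\sum_i w(u,x_i)<\beta .\tag{2}$$

A cluster of $C$ is *pure* if it meets exactly one block and *mixed* if it meets at least two. A block is *regular* if it is contained in one pure cluster and *irregular* otherwise. For a block $B$, let $B^\circ$ be the set of its elements in pure clusters, and let $U_B$ be the set of outliers in these clusters. The sets $U_B$ are disjoint from each other and from all mixed clusters.

**Lemma 3.** *Every irregular block is heavy, and there are at most $2\rho h$ heavy blocks.*

*Proof.* Let $B$ be irregular. If $B$ is split, then each of its elements is anti-clustered with another element of $B$. Otherwise, each is co-clustered with an element of another block. In both cases there are at least $|B|/2$ such pairs. Making $B$ a cluster of its own thus gains weight more than $\gamma|B|/2$ on pairs without outliers. If $B$ were not heavy, then the loss on pairs with an outlier would be at most $\gamma|B|/2$, contradicting optimality.

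For each heavy block $B$, choose an element $x_B$ that witnesses heaviness, and let
$$b(u,B):=\min\{\beta,\max\{0,w(u,x_B)\}\}.$$
Since $\beta>\gamma/2$, each heavy block has $\sum_u b(u,B)>\gamma/2$. Each outlier has $\sum_B b(u,B)\le\beta$. This is immediate if at most one term is positive, and follows from (2) otherwise. Hence there are at most $2\beta h/\gamma$ heavy blocks. □

**Lemma 4.** *The irregular blocks contain at most $\rho h$ elements in total.*

*Proof.* Let $K$ be a mixed cluster. For each block $B$ with $P:=K\cap B\ne\emptyset$, define
$$\sigma(K,B):=\frac{w(P,K\cap U)}{|P|}-\gamma\,|K\setminus(U\cup B)| .$$
By (O1) and (B2),
$$0\le w(P,K\setminus P)\le|P|\,\sigma(K,B).\tag{3}$$
Choose one element uniformly at random from each nonempty set $K\cap B$, and apply (2) to each $u\in K\cap U$. Taking expectations shows that the first terms of the numbers $\sigma(K,B)$ sum to at most $\beta|K\cap U|$. Since $K$ is mixed, each element of $K\setminus U$ is counted in at least one of the second terms. Therefore,
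$$\gamma|K\setminus U|+\sum_B\sigma(K,B)\le\beta|K\cap U| .\tag{4}$$

Next, we show that each irregular block $B$ satisfies
$$\gamma|B^\circ|\le\theta|U_B|+\sum_K\sigma(K,B),\tag{5}$$
where $K$ ranges over the mixed clusters that meet $B$. The sum is nonnegative by (3). Thus (5) is trivial if $B$ meets no pure cluster, and it follows from Lemma 1 if $B$ meets at least two.

Otherwise, $K':=B^\circ\cup U_B$ is a cluster. Since $B$ is irregular, some mixed cluster $K$ has $P:=K\cap B\neq\emptyset$. By (O1), some $y\in B^\circ$ has $w(\{y\},U_B)\ge0$. By (B3), each $x\in P$ then has $w(\{x\},U_B)\ge-\theta|U_B|$. Using (B1), (O2), and (3), we obtain
$$|P|\,(\gamma|B^\circ|-\theta|U_B|)\le w(P,K')\le w(P,K\setminus P)\le|P|\,\sigma(K,B),$$
which proves (5).

Finally, add (4) over all mixed clusters and (5) over all irregular blocks. Every block that meets a mixed cluster is irregular, so the terms $\sigma(K,B)$ cancel. The left side becomes $\gamma$ times the total size of the irregular blocks. The right side is at most $\beta h$, since $\theta\le\beta$ and no outlier is counted twice. □

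**Proposition 1.** *The algorithm outputs an optimal partition.*

*Proof.* Let $X$ be the union of the irregular blocks. Then $C$ is $(U\cup X)$-conforming. By Lemmas 3 and 4, the algorithm considers $X$. □

*Running time analysis.* It remains to compute conforming partitions.

**Lemma 5.** *A best $Y$-conforming partition can be found in $2^{|Y|}\operatorname{poly}(n,m)$ time.*

*Proof.* Let $Q_1,\dots,Q_s$ consist of the nonempty sets $B\setminus Y$, where $B$ is a block, followed by $|Y|$ empty sets. The $Y$-conforming partitions are obtained by distributing $Y$ among these sets. Let $\operatorname{val}(K)$ be the sum of the margins within $K$. Set $f_0(\emptyset):=0$ and $f_0(A):=-\infty$ for $\emptyset\ne A\subseteq Y$, and let
$$f_j(A):=\max_{A'\subseteq A}\bigl(f_{j-1}(A\setminus A')+\operatorname{val}(A'\cup Q_j)\bigr).$$
The best score is $f_s(Y)$, and a corresponding partition is found by backtracking. Each step is a max-sum subset convolution. For integers of absolute value at most $M$, this takes $2^{|Y|}\operatorname{poly}(|Y|,M)$ time [3]. Here $M\le nm^2$. □

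**Theorem 1.** *For $\theta\le\min\{\theta_d,1/3\}$, Consensus Clustering with at most $d$ clusters per input partition can be solved in $2^{O(h_\theta)}\operatorname{poly}(n,m)$ time. Unrestricted instances can be solved in $16^{h_{1/4}}\operatorname{poly}(n,m)$ time.*

*Proof.* A minimum $\theta$-cover is a minimum vertex cover of the graph of $\theta$-dirty pairs, so it can be found in $2^h\operatorname{poly}(n,m)$ time. By Lemma 3, at most $2^{2\rho h}$ sets $X$ are considered. By Lemma 5, each takes $2^{(1+\rho)h}\operatorname{poly}(n,m)$ time. The total is $2^{(1+3\rho)h}\operatorname{poly}(n,m)$, where $\rho\le9$ in general and $\rho=1$ for $d=\infty$. □

Above the critical threshold, (2) fails. Still, only few elements can leave their blocks.

**Theorem 2.** *For $\theta\le1/3$, Consensus Clustering can be solved in $m^{O(h_\theta)}\operatorname{poly}(n,m)$ time.*

*Proof.* We may assume $\theta=1/3$, so $\gamma=1/6$. Let $U$ be a minimum $\theta$-cover and $C$ an optimal partition. If a cluster $K$ meets a block $B$, then (O1) for $K\cap B$ and (B2) give $|K\setminus(U\cup B)|\le3|K\cap U|$. Applying this to two blocks shows that each mixed cluster has $|K\setminus U|\le6|K\cap U|$. Moreover, if $B$ meets at least two pure clusters, then $|B^\circ|\le2|U_B|$ by Lemma 1.

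Let $X$ be the union of all these sets $K\setminus U$ and $B^\circ$. Then $|X|\le6|U|$, and $C$ is $(U\cup X)$-conforming. We try all sets of at most $6|U|$ elements and apply Lemma 5. □

## 3. Data Reduction below the Critical Threshold

In this section, $\theta\le1/3$ and $\varepsilon:=\theta_d-\theta>0$. Note that $\varepsilon\le\gamma<1/2$. Using a maximal matching of $\theta$-dirty pairs, we compute a $\theta$-cover $U$ with $|U|\le2h_\theta$. For a block $B$, let
$$\Gamma(B):=\{u\in U\mid w(u,x)>-\varepsilon/2\text{ for some }x\in B\}.$$

**Lemma 6.** *Each outlier lies in fewer than $2/\varepsilon$ of the sets $\Gamma(B)$. Moreover, every optimal partition satisfies the following for each block $B$.*

*(a) If $|B|>3|\Gamma(B)|/\varepsilon$, then $B$ is contained in one cluster.*

*(b) If $\Gamma(B)=\emptyset$, then $B$ is a cluster.*

*Proof.* Suppose that $u$ lies in $\ell\ge1$ of the sets, and choose a witness in each of the corresponding blocks. Then $\Delta>-\varepsilon\ell/2$ in Lemma 2, and part (a) of that lemma gives $\varepsilon\ell/2<1$.

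Let $K$ be a cluster that meets $B$. Each element outside $B\cup\Gamma(B)$ has weight at most $-\varepsilon/2$ to each element of $B$, and all weights are at most $1/2$. Hence (O1) for $K\cap B$ gives $|K\setminus(B\cup\Gamma(B))|\le|K\cap\Gamma(B)|/\varepsilon$, and so
$$|K\setminus B|\le(1+1/\varepsilon)\,|K\cap\Gamma(B)| .\tag{6}$$
If $B$ is split, then Lemma 1 and $\theta/\gamma\le2$ yield $|B|<2(1+1/\varepsilon)|\Gamma(B)|\le3|\Gamma(B)|/\varepsilon$. This proves (a). Statement (b) follows from (a) and (6). □

Lemma 6 allows us to delete or contract blocks. To express the resulting margins by partitions again, we use a standard family of pairwise independent maps. Let $g,s\ge2$, let $\ell:=\lceil\log_2s\rceil$, and fix distinct vectors $z_1,\dots,z_s\in\{0,1\}^\ell$. For $a\in\mathbb Z_g^\ell$ and $b\in\mathbb Z_g$, let
$$\varphi_{a,b}(j):=b+\langle a,z_j\rangle \bmod g.\tag{7}$$
For $i\ne j$ and uniformly random $(a,b)$, the pair $(\varphi_{a,b}(i),\varphi_{a,b}(j))$ is uniform on $\mathbb Z_g^2$, because $z_i-z_j$ has a coordinate $\pm1$. The following gadget is essentially the one of Dörnfelder et al. [7, proof of Theorem 2].

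**Lemma 7.** *Let $S$ be divided into units $A_1,\dots,A_s$, and let $\lambda:=2^{\lceil\log_2s\rceil+1}$. For all $i\ne j$ and either sign, one can construct $\lambda$ partitions with at most two clusters that split no unit, contribute $\pm\lambda$ to each margin between $A_i$ and $A_j$, and contribute $0$ to the margins between any other two units.*

*Proof.* Let $g=2$. For each map $\varphi$ in (7), color each unit $A_r$ with $r\ne j$ by $\varphi(r)$. Color $A_j$ by $\varphi(i)$ for the positive sign and by $1-\varphi(i)$ for the negative sign. Take the color classes as clusters. Any two units other than the pair $A_i,A_j$ receive the same color for exactly half of the maps. □

We call this family the *positive* or *negative gadget* for $A_i$ and $A_j$.

**Theorem 3.** *Let $\theta\le1/3$ and $\varepsilon=\theta_d-\theta>0$. In polynomial time, an instance with at most $d$ clusters per input partition can be decided or reduced to an equivalent such instance with at most $14h_\theta/\varepsilon^2$ elements. Moreover, the problem has a polynomial kernel for the parameter $h_\theta$.*

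*Proof.* Delete every block with $\Gamma(B)=\emptyset$. Contract every other block with $|B|>3|\Gamma(B)|/\varepsilon$ into one element. On the resulting set $S'$, let $W(x,y)$ be the sum of the margins between the elements represented by $x$ and by $y$. Subtract the margins within deleted and contracted blocks from the target score. By Lemma 6, we have a yes-instance if and only if some partition of $S'$ reaches the new target with respect to $W$. Each remaining block contributes at most $3|\Gamma(B)|/\varepsilon$ elements, so
$$|S'|\le|U|+\frac3\varepsilon\sum_B|\Gamma(B)|\le\Bigl(1+\frac6{\varepsilon^2}\Bigr)|U|\le\frac{14h_\theta}{\varepsilon^2}.$$

If $W$ has no nonzero value, then the instance is trivial. Otherwise, use the elements of $S'$ as units. For each pair $\{x,y\}$, take $|W(x,y)|\le nm^2$ gadgets with the sign of $W(x,y)$. The resulting margins are $\lambda W$. Multiplying the target by $\lambda$ proves the first claim.

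For the second claim, we shrink the numbers as in [9]. Given an integer vector $v$ of dimension $D$, the algorithm of Frank and Tardos [11] finds in polynomial time an integer vector $\bar v$ with $O(D^3)$ bits per entry such that $v\cdot b$ and $\bar v\cdot b$ have the same sign for all $b\in\{-1,0,1\}^D$. Applying it to the values of $W$ together with the target gives an equivalent weighted instance with $h_\theta^{O(1)}$ bits. The weighted problem is in NP. It therefore reduces in polynomial time to Consensus Clustering with at most two clusters per input partition, which is NP-hard [7, Theorem 2]. □

We now apply the results for $d=\infty$ to two further parameters. The *transfer distance* of two partitions is the minimum number of elements whose deletion makes them equal. Equivalently, it is the number of elements that must be moved to turn one into the other [14]. Let $\tau$ be the minimum, over all partitions $R$, of the average transfer distance from $R$ to the input partitions. Then $\tau$ is at most the average transfer distance between two input partitions. Let $\bar d$ be the average number of clusters in an input partition.

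**Corollary 1.** *Consensus Clustering can be reduced in polynomial time to $O(\tau)$ elements and solved in $2^{O(\tau)}\operatorname{poly}(n,m)$ time. Both statements also hold with $\sqrt{\bar dk}$ in place of $\tau$.*

*Proof.* Let $R$ attain $\tau$, and let $X_i$ be a smallest set whose deletion makes $R$ and $C_i$ equal. At most $2\tau/\theta$ elements lie in $\theta n/2$ or more of the sets $X_i$. Any two other elements are clustered as in $R$ by more than $(1-\theta)n$ input partitions. Hence $h_\theta\le2\tau/\theta$. Apply Theorem 1 with $\theta=1/4$ and Theorem 3 with $\theta=1/8$.

Next, we show that yes-instances have $\tau\le2\sqrt{\bar dk}$. Let $R$ be a solution, and call the nonempty intersections of clusters of $R$ and $C_i$ *cells*. In each cluster of $C_i$, delete everything except a largest cell. If $e$ elements are deleted from a cluster, then $R$ separates each element of this cluster from at least $e$ others in it. The cluster thus contributes at least $e^2/2$ to $\operatorname{dist}(R,C_i)$.

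At most $|C_i|$ clusters of $R$ remain nonempty. Treat them in the same way, with the roles of the two partitions exchanged. Afterwards the partitions are equal. The at most $2|C_i|$ numbers $e$ satisfy $\sum e^2\le2\operatorname{dist}(R,C_i)$, so $\sum e\le2\sqrt{|C_i|\operatorname{dist}(R,C_i)}$ by the Cauchy–Schwarz inequality. Averaging over $i$ and using the same inequality again gives $\tau\le2\sqrt{\bar dk}$.

We may therefore reject if the cover obtained from a maximal matching has more than $8\sqrt{\bar dk}/\theta$ elements, and proceed as before otherwise. □

The last running time resembles the bound of Fomin et al. [10] for Cluster Editing with a prescribed number of solution clusters. Here the solution is unrestricted.

## 4. Hardness at and above the Critical Threshold

In this section, $d\ge4$, so $\theta_d\le1/3$. Both reductions use a family of partitions for which the count in Lemma 2 is nearly tight.

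Let $S$ be divided into sets $U,B_1,\dots,B_s$ with $s\ge2$. Let $g:=2(d-1)$ for finite $d$, and $g:=2$ for $d=\infty$. Each map $\varphi_{a,b}$ in (7), with values in $\{0,\dots,g-1\}$, defines a partition as follows. One cluster consists of $U$ and all $B_j$ with $\varphi_{a,b}(j)<g/2$. For finite $d$, the other sets $B_j$ are grouped by their value, which gives at most $d$ clusters in total. For $d=\infty$, each of them is a cluster of its own.

By pairwise independence, each $B_j$ is together with $U$ in half of these partitions, and any two sets $B_i,B_j$ are together in a fraction $\theta_d$ of them. Now discard the $g$ partitions with $a=0$. Half of the discarded partitions equal $\{S\}$, and the others separate $U$ from all $B_j$. Let $\mathcal H$ be the remaining family and $H:=|\mathcal H|$. For fixed $d$, the number $H$ is polynomial in $s$, and the following holds.

- (H1) No partition in $\mathcal H$ splits $U$ or a set $B_j$.
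- (H2) $\mathcal H$ contributes $0$ to each margin between $U$ and a set $B_j$.
- (H3) Any two sets $B_i,B_j$ are together in the same number of partitions of $\mathcal H$. This number is at most $\theta_d(H+g)-g/2\le\theta_dH-1/3$.

By (H3), $\mathcal H$ contributes the same integer $-J$ to all margins between different sets $B_j$, where $1\le J\le H$.

Call two elements *twins* if all input partitions co-cluster them. Every optimal partition co-clusters twins $x$ and $y$, since otherwise adding (O2) for $\{x\}$ and for $\{y\}$ would give $2w(x,y)\le0$.

Our first reduction is from the following W[1]-hard problem [8].

> Clique
> **Input:** A graph $G=(V,E)$ and a parameter $q$ with $2\le q\le|V|$.
> **Question:** Does $G$ contain $q$ pairwise adjacent vertices?

Let $\theta>\theta_d$, and fix an integer $r\ge1/(\theta-\theta_d)$. The base set is $V\cup U$, where $U$ consists of $r(2q-1)$ new elements. The sets $B_j$ are the singletons of $V$. The units for Lemma 7 are these singletons and $U$. Let $\mu:=\lambda|E|+1$ and $T:=\mu J$. The input consists of

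- $(2r+1)\mu$ copies of $\mathcal H$,
- $T$ copies of the partition $\{S\}$, and
- one positive gadget for the endpoints of each edge.

The target score is $n\binom{|U|}2+rTq^2+\lambda\binom q2$.

The idea is that $U$ attracts all vertices equally, while the vertices repel each other. These effects balance when exactly $q$ vertices join $U$, and the edges decide which ones do.

**Theorem 4.** *For $\theta_d<\theta\le1/3$, Consensus Clustering with at most $d$ clusters per input partition is W[1]-hard for the parameter $h_\theta$.*

*Proof.* The construction takes polynomial time. We have $n\ge(2r+1)\mu H\ge(2r+1)T$, and fewer than $2T$ partitions lie outside the copies of $\mathcal H$. By (H3), any two vertices $v,v'$ satisfy
$$\operatorname{co}(v,v')/n\le\theta_d+2/(2r+1)<\theta .$$
Thus $U$ is a $\theta$-cover and $h_\theta\le r(2q-1)$.

The elements of $U$ are twins. Each margin between $U$ and $V$ equals $T$. The margin of two vertices is $-2rT+\lambda$ if they are adjacent and $-2rT$ otherwise, so all margins within $V$ are negative. Hence every optimal partition consists of one cluster $U\cup A$ with $A\subseteq V$, and singletons. Let $j:=|A|$, and let $e(A)$ be the number of edges within $A$. A partition of this form has score
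$$n\binom{|U|}2+r(2q-1)Tj-rTj(j-1)+\lambda e(A)=n\binom{|U|}2+rT\bigl(q^2-(j-q)^2\bigr)+\lambda e(A).$$
We show that $G$ has a clique of size $q$ if and only if the target can be reached.

"⇒": If $A$ is a clique of size $q$, then this score equals the target.

"⇐": Suppose that an optimal partition reaches the target. Since $\lambda e(A)<T$, we must have $j=q$. Then $e(A)\ge\binom q2$, so $A$ is a clique. □

At $\theta=\theta_d$, an outlier can still attract many blocks, but most of them only weakly. Our second reduction amplifies these attractions by making the blocks large. It starts from the following problem, for fixed $r\ge3$.

> Perfect $r$-Set Matching
> **Input:** A set $U$ and $r$-element subsets $F_1,\dots,F_s$ of $U$.
> **Question:** Do some of these subsets form a partition of $U$?

Suppose that this problem reduces in polynomial time to a parameterized problem, with parameter $h\le|U|$. By the results of Dell and Marx [6, Lemmas 2.1 and 3.2], the latter then has no kernel of size $O(h^{r-\delta})$ for any $\delta>0$, unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.

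We may assume that $s\ge2$ and that each $u\in U$ lies in some $F_j$. The base set consists of $U$ and new sets $B_1,\dots,B_s$. The units for Lemma 7 are the sets $B_j$ and the singletons of $U$. This determines $\lambda$ and $H$. Let
$$\mu:=3\lambda rs,\qquad M:=\mu H,\qquad L:=M|U|^2,$$
and let each $B_j$ have $L$ elements. The input consists of $\mu$ copies of $\mathcal H$ and, for each $j$ and each $u\in F_j$, one positive gadget for $\{u\}$ and $B_j$. The target score is
$$sn\binom L2+\lambda L|U|+M|U|(r-1)/2 .$$

**Theorem 5.** *For $d\ge4$ and $\theta=\theta_d$, Consensus Clustering with at most $d$ clusters per input partition has no polynomial kernel for the parameter $h_\theta$, unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.*

*Proof.* The construction takes polynomial time, and the elements of each $B_j$ are twins. By (H3), elements $x$ and $y$ of different sets $B_j$ satisfy
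$$\operatorname{co}(x,y)\le\mu(\theta H-1/3)+\lambda rs/2<\theta\mu H\le\theta n .$$
Hence $h_\theta\le|U|$. Since $r$ is arbitrary, it suffices to show that the reduction is correct.

All margins within $U$ equal $M$. The margin between $u\in U$ and an element of $B_j$ is $\lambda$ if $u\in F_j$ and $0$ otherwise. The margins between different sets $B_j$ are at most $-1$.

An optimal partition splits no $B_j$, since it consists of twins. Nor does a cluster contain two such sets: splitting off one of them would gain at least $L^2-\lambda rL>0$. In a partition with these two properties, call $u\in U$ *covered* if its cluster contains a set $B_j$ with $u\in F_j$. If $c$ elements are covered and $p$ pairs within $U$ are co-clustered, then the score is
$$sn\binom L2+\lambda Lc+Mp .$$
We show that a perfect matching exists if and only if the target can be reached.

"⇒": Form the cluster $F_j\cup B_j$ for each set $F_j$ in the matching, and let every other $B_j$ be a cluster. Then $c=|U|$ and $p=|U|(r-1)/2$, so the target is reached.

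"⇐": Suppose that an optimal partition reaches the target. Since $Mp<L$, all elements of $U$ are covered. Each nonempty intersection of a cluster with $U$ is therefore contained in some $F_j$. The target also forces $p\ge|U|(r-1)/2$, so each such intersection has exactly $r$ elements. These intersections form a perfect matching. □

## 5. Conclusion

Covering the dirty pairs by few elements makes Consensus Clustering fixed-parameter tractable if all remaining pairs have a majority above three quarters. No smaller majority suffices unless $\mathrm{FPT}=\mathrm{W[1]}$. Several questions remain. How far can the base $16$ in Theorem 1 be lowered? What is the complexity for finite $d$ and $\theta>1/3$, where blocks need not exist and the hardness for three input partitions no longer applies? Finally, one could require different majorities for co-clustering and for anti-clustering. Lemma 2 uses only the latter, whereas the existence of blocks depends on both.
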